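# The Gain Needed to Follow a Planar Neumann Harmonic Potential Field: Sharp Worst-Case Bounds for the Synchronizing Controller

Claude

*Autonomous unpublished manuscript*

*Abstract*: This paper determines the heading gain that a kinematic, nonholonomic point robot needs, in the worst case, when Masoud's synchronizing controller steers it along a planar harmonic potential field (HPF) with Neumann walls. Let $A$ be the free area, $w$ the clearance of the planned path, and $R=\sqrt A/w$. The gain $G$ is measured in units of top speed divided by $w$, and the parts of the path within $w$ of the field's source and sink are excluded. For a fixed number $n$ of obstacles, thin walls included, the gain that guarantees safety has exact order $R^{n+2}$. Above that gain, the worst deviation from the path has exact order $wR^{n+3}/G$. If the number of obstacles is unrestricted, the required gain is $\exp(\Theta(R))$. The lower bounds hold for a robot that starts on the path with the correct heading, a case in which the deviation had been claimed to vanish. Saturating or normalizing the speed leaves all three laws unchanged.

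Keywords: Harmonic potential, Nonholonomic robots, Lower bounds, Conformal mapping

**List of symbols**

| | |
|---|---|
| $\Omega,\ \Gamma,\ A,\ n$ | workspace, its boundary, its area, number of obstacles |
| $X_S,\ X_T$ | source and sink of the potential $V$ |
| $W=\phi+i\psi,\ f$ | complex potential and its inverse |
| $\Phi$ | total flux |
| $q,\ \alpha$ | magnitude and direction of $-\nabla V$ |
| $\theta,\ \Delta$ | heading and heading error $\alpha-\theta$ |
| $\gamma,\ w$ | planned path and its clearance |
| $\rho,\ h$ | capped distance to the boundary in the $W$-plane, and its minimum on the path |
| $K_2,\ G$ | heading gain and its normalized value |
| $\delta_m$ | largest distance from the robot to $\gamma$ |
| $D(a,r)$ | open disc with center $a$ and radius $r$ |

## 1. Introduction

Harmonic potentials are used in motion planning because they have no spurious minima [2,3]. With Neumann conditions on the walls, their gradient lines are the streamlines of an ideal fluid that flows to the target. A wheeled robot cannot move sideways, so a controller is needed to keep it on such a line.

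In [1] Masoud suggested a very simple one. The robot turns at a rate $K_2\Delta$ and advances at $K_1$ times the component of the field along its heading. No derivative of the field is used. Proposition-2 of [1] bounds the deviation from the planned path by $(K_1/K_2)\max|\nabla V|\,|\Delta(0)|$. Such a bound would make tuning independent of the shape of the environment. However, equation (34) of [1] omits the rotation of the field along the motion. On a curved path the heading lags, and the robot crosses streamlines. This paper asks for the best guarantee that does hold.

Other work on field following does not answer this question. In [4-6] the rotation rate of the field is fed forward, which requires its Jacobian. In [7] safety rests on a field that points away from the walls, whereas a Neumann field is tangent to them. In [8] sensitivity to the initial pose is listed among the drawbacks of harmonic planners, and gains are to be chosen according to the safety margin and obstacle spacing. In [9] Neumann streamlines are certified to be collision-free, and tracking is left to another layer. For the controller of [1], singular perturbation theory [10] gives a deviation of $O(1/K_2)$ in each fixed workspace, with a constant that depends on that workspace. We know of no earlier bound in terms of area, clearance and number of obstacles.

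This paper gives matching upper and lower bounds for the planar, kinematic case. Without obstacles, the normalized gain must be of order $A/w^2$ in the worst case. Each obstacle multiplies the requirement by one further factor of order $R=\sqrt A/w$. With arbitrarily many obstacles the growth stops at $\exp(\Theta(R))$, well below the $\exp(O(R^2))$ obtained by chaining local distortion estimates along the path.

Two effects produce the lower bounds. A slightly corrugated corridor turns heading lag into a steady sideways drift. Obstacles then magnify the drift by spreading the streamlines apart. In the collision examples with obstacles, the last obstacle is a thin wall whose position depends on the controller. The deviation example is a single workspace that serves all large gains.

Some ingredients come from elsewhere. The drift resembles the motion of inertial particles across streamlines [11], including their focusing in corrugated tubes [12]. The upper bounds use the classical length-area method [16]. The magnifying obstacle is built from the map $s+\sinh s$, which appears in another context in [13].

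## 2. Neumann HPF Planners: A Background

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise. The notation $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 The slit picture

A workspace is a bounded domain $\Omega\subset\mathbb C$ whose complement has $n+1$ components, none of them a point. The bounded components are the obstacles. They may be thin walls, as in figure-5 of [1]. The point conditions in equation (1) of [1] are read as a logarithmic source at $X_S\in\Omega$ and a logarithmic sink at $X_T\in\Omega$.

By the radial slit theorem [14, Ch. VII], there is a conformal map $E$ of $\Omega$ onto the sphere minus $n+1$ radial segments, with $E(X_S)=0$ and $E(X_T)=\infty$. It is unique up to a constant factor. The Neumann potential of flux $\Phi$ is $V=-\phi$, where

$$W=\phi+i\psi=\frac{\Phi}{2\pi}\log E. \tag{1}$$

Thus $W$ maps $\Omega\setminus\{X_S,X_T\}$ onto the cylinder $\mathbb C/i\Phi\mathbb Z$ minus $n+1$ horizontal slits. Its inverse $f$ satisfies $f'=e^{i\alpha}/q$ and maps horizontal lines to streamlines. Whenever $f$ is applied to a set, the slits are first removed from it.

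Let $d$ be the distance from $f(W)$ to $\Gamma\cup\{X_S,X_T\}$, and put

$$\rho(W)=\min\{\Phi/2,\ \operatorname{dist}(W,\text{slits})\}.$$

### 2.2 Tools from function theory

The following standard facts are used [15,16].

- **T1 (Koebe).** If $g$ is univalent in $D(a,r)$, its image contains $D(g(a),r|g'(a)|/4)$. Also $|g''(a)/g'(a)|\le4/r$, and $|g'|\asymp|g'(a)|$ on $D(a,r/2)$.
- **T2.** A holomorphic function with $\operatorname{Re}g'>0$ on a convex domain is univalent.
- **T3.** If $M(z)=z+O(1/z)$ is univalent for $|z-a|>r$, then $|M(z)-z|\le2r^2/|z-a|$ for $|z-a|\ge2r$. The capacity of an arc is comparable to its diameter.
- **T4 (Beurling).** Let $a$ lie on a component of $\Gamma$ that leaves $D(a,r)$. If $u$ is harmonic in $\Omega\cap D(a,r)$, vanishes on $\Gamma$ and has $|u|\le1$, then $|u(z)|\le C(|z-a|/r)^{1/2}$.
- **T5 (separation of variables).** Let $u$ be harmonic with $|u|\le1$ in a rectangle of width 2, and vanish on the long sides. Then $u$ and its derivatives are $O(e^{-x})$ at distance $x\ge1$ from the short sides on which it does not vanish.

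Applying T1 to $f$ and to its inverse gives

$$d/4\le\rho|f'|\le4d. \tag{2}$$

**Lemma-1:** Let $g$ be univalent for $b<|\zeta|<r$, and let $P(u)$ be the length of the image of the circle $|\zeta|=u$. For radii in $[2b,r/2]$, one has $P(|\zeta|)\asymp|\zeta g'(\zeta)|$ and $P(u_2)/P(u_1)\asymp(u_2/u_1)^{\pm1}$. The sign is $+$ if each image curve encloses the images of the smaller circles, and $-$ if it encloses those of the larger ones.

Proof: By T1, $\log|g'|$ has bounded oscillation on each of these circles. The mean of $\log|\zeta g'|$ over $|\zeta|=u$ is linear in $\log u$. Its slope is the turning number of the image curve, which is $\pm1$ according to orientation. ∎

**Lemma-2:** Let $g$ be univalent in $\{|\zeta|<2,\ \operatorname{Im}\zeta>0\}$ and holomorphic near $[-1,1]$. If $|g'|\ge\mu$ on $[-1,1]$, then $|g'(i)|\ge c\mu$.

Proof: Put $u=\log|g'|$. By T1, $|\nabla u|\le4/\operatorname{Im}\zeta$ on the unit half-disc. Hence $u(i/2)\le u(i)+C$ and $u(e^{i\vartheta})\ge u(i)-4|\log\tan(\vartheta/2)|$. Harmonic measure at $i/2$ gives the diameter a mass $\varpi>0$ and has bounded density on the arc. Therefore $u(i)+C\ge\varpi\log\mu+(1-\varpi)u(i)-C$. ∎

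## 3. The Robot Model

Once the actuation stage is inverted, the separable robots of [1] obey

$$\dot z=\sigma(q)\cos\Delta\;e^{i\theta},\qquad\dot\theta=K_2\Delta,\qquad\Delta=\alpha-\theta\in(-\pi,\pi], \tag{3}$$

with $\sigma(q)=K_1q$. This paper allows any positive speed schedule $\sigma$ such that $\sigma(q)$ is nondecreasing and $\sigma(q)/q$ is nonincreasing. Constant speed and the saturated speed $\min(K_1q,v_{\max})$ are included. No constant below depends on $\sigma$.

With $p=q\sigma(q)$, equation (3) gives $\dot W=p\cos\Delta\,e^{-i\Delta}$. Hence

$$\dot\phi=p\cos^2\Delta,\qquad\dot\psi=-p\sin\Delta\cos\Delta,\qquad\dot\Delta=\dot\alpha-K_2\Delta. \tag{4}$$

The term $\dot\alpha=\operatorname{Im}(\dot Wf''/f')$ is the one missing in [1].

## 4. Problem Statement

A *mission* consists of a workspace, its potential, a streamline $\gamma$ from $X_S$ to $X_T$, a compact subarc of $\gamma$ called the *run*, and a number $w>0$. It must satisfy three conditions:

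1- All of $\gamma$ is at distance at least $w$ from $\Gamma$.

2- $|X_S-X_T|\ge w$.

3- The run is at distance at least $w$ from $X_S$ and $X_T$, where the field is singular.

The mission has *size at most $R$* if $\sqrt A/w\le R$. Necessarily $R\ge\sqrt\pi$. Normalize $\psi$ so that $\gamma=f(\mathbb R)$, and write the run as $f([\phi_0,\phi_1])$.

The robot starts at $f(\phi_0)$. It is *aligned* if $\Delta(0)=0$. It is *safe* if it reaches the level $\phi=\phi_1$ without meeting $\Gamma$, and it *collides* if it meets $\Gamma$ first. With $v_m$ the maximum of $\sigma(q)$ on the run, the normalized gain is

$$G=K_2w/v_m. \tag{5}$$

The problem is to find the gain that makes every mission of a given size safe.

**Theorem-1:** Fix $n\ge0$ and a speed schedule. The constants $c_n,C_n$ depend only on $n$.

(a) In every mission of size at most $R$ with $n$ obstacles, if $G\ge(CR)^{n+2}$, the robot is safe for every initial heading, and $\delta_m\le w(CR)^{n+3}/G$.

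(b) Whenever $C_n\le G\le c_nR^{n+2}$, there is such a mission in which the aligned robot with normalized gain $G$ collides.

(c) For $R\ge C_n$, there is such a mission in which the aligned robot has $\delta_m\ge c_nwR^{n+3}/G$ for every $G\ge C_nR^{n+2}$.

**Theorem-2:** Fix a speed schedule.

(a) In every mission of size at most $R$, with any number of obstacles, if $G\ge e^{CR}$, the robot is safe for every initial heading.

(b) Whenever $C\le G\le e^{cR}$, there is a mission of size at most $R$, with at most $CR$ obstacles, in which the aligned robot with normalized gain $G$ collides.

## 5. Performance Analysis

This section proves parts (a). Scale the plane so that $w=1$; then $A\le R^2$ and $d\le R$. Put

$$U=\phi_1-\phi_0+\Phi,\qquad h=\min_{\phi\in\mathbb R}\rho(\phi).$$

It is first shown that a gain of order $U/h$ suffices. This ratio is then bounded by the geometry.

Call a real $\phi$ *regular* if $\phi\in[\phi_0,\phi_1]$ or $\rho(\phi)<\Phi/2$. The *tube* over $J\subset\mathbb R$ is $\mathcal T(J)=\{\phi\in J,\ |\psi|\le\rho(\phi)/2\}$.

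**Proposition-1:** The bound $\rho|f'|\ge c$ holds at every regular point, and at some real point where $\rho=\Phi/2$. If $J$ is a finite union of intervals of regular points, then

$$\operatorname{area}f(\mathcal T(J))\ge c\int_J\frac{d\phi}{\rho}. \tag{6}$$

Proof: The map $E$ is holomorphic and univalent on $D(X_S,1)$. By T1 the radial slits lie in $|E|\ge|E'(X_S)|/4$. For a small $c_0$, we have $|E|\le e^{-\pi}|E'(X_S)|/4$ on the closed disc of radius $c_0$ about $X_S$. By (1), $\rho=\Phi/2$ there. The same holds at $X_T$, using $1/E$.

On the rest of $\gamma$, and where $\gamma$ leaves these discs, $d\ge c_0$. The first claim follows from (2). By T1 the area in (6) is at least $c\int_J\rho|f'|^2d\phi$, which gives the second. ∎

**Proposition-2:** Let $G\ge C$. Until the robot leaves the tube over the run, any two times $t_1<t_2$ satisfy

$$|\psi(t_2)-\psi(t_1)|\le\frac CG\big(\Phi+\phi(t_2)-\phi(t_1)\big). \tag{7}$$

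If $G\ge CU/h$, the robot stays in the tube, it is safe, and $\delta_m\le CRU/(Gh)$.

Proof: On the run, (2) gives $q\le4\rho$. By T1, throughout the tube $q\le C\rho\le C\Phi$ and $\sigma(q)\le Cv_m$. Thus $|\dot\alpha|\le4p/\rho\le CK_2/G$, and (4) gives

$$|\Delta(t)|\le|\Delta(0)|e^{-K_2t}+C/G.$$

For $t\ge3/K_2$ this implies $\dot\phi\ge p/2$. At all times $p\le C\Phi K_2/G$. Integrating $|\dot\psi|\le p|\Delta|$ gives (7).

If $G\ge CU/h$ with $C$ large, then $|\psi|\le h/4$, so the robot never reaches the side of the tube. Since $p$ is bounded below there, it reaches $\phi_1$. Its distance from $\gamma$ is at most $C|\psi||f'(\phi)|$, and $|f'(\phi)|\le4R/h$ by (2). ∎

In the next two proofs, $\phi$ is shifted so that $\rho(0)=h$. The *height* of a slit is its distance from the line $\psi=0$.

**Proposition-3:** $U/h\le(CR)^{n+2}$.

Proof: For $0<r\le\Phi/8$, let $N(r)$ be the number of slits that meet $D(0,r)$. Let $a(r)^2$ be the area of the image of the complement of $D(0,r/8)$. The function $a$ is nonincreasing, and $a\le R$. Also $a\ge c$, by T1 at the point with $\rho=\Phi/2$ in Proposition-1. If $N(r)=0$, then $r\le h$.

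The main claim is that if $N(r)\ge1$, there are $r'<r$ and $k\in\{1,2\}$ with

$$N(r')\le N(r)-k,\qquad\frac r{r'}\le CR^k\frac{a(r')}{a(r)}. \tag{8}$$

Let $b$ be the supremum of $|W|$ over the slit points in $D(0,r)$. Let $s^2$ be the area of the image of $\{b/20<|W|<2b\}$. We first find $r'\le b/10$ and $k$ that satisfy the first inequality in (8) and

$$b/r'\le Cs^k. \tag{9}$$

*Case 1: some slit meets $D(0,r)$ but misses $D(0,b/10)$.* Take $r'=b/10$ and $k=1$. Since $\rho(b)\le2b<\Phi/2$, the point $b$ is regular. The disc $D(b,\rho(b)/4)$ then shows that $s\ge c$.

Otherwise every slit that meets $D(0,r)$ also meets $D(0,b/10)$. A slit that attains $b$ has height $h_1<b/10$. By symmetry we may assume that it spans the abscissae $[0.1b,0.9b]$.

*Case 2: no other slit has a point in $D(0,r)$ with $\phi>0.3b$.* Take $r'=h_1$ and $k=1$. The half of $D(0.6b,0.3b)$ on the side of the axis opposite to the slit is free of slits. On its diameter $\rho\le h_1$, so $|f'|\ge c/h_1$ there. Lemma-2 and T1 give $s\ge cb/h_1$.

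*Case 3: another slit, of height $h_2$, has such a point.* Both slits span $[0.1b,0.3b]$. Take $r'=\min(h_1,h_2)$ and $k=2$. Applying (6) to this interval gives $s^2\ge cb/r'$.

This proves (9). In all cases $s\le a(r')$. We next show that

$$\frac rb\le C\frac{a(r')}{s}\qquad\text{or}\qquad\frac rb\le C\frac{a(r')}{a(r)}. \tag{10}$$

This is trivial if $r\le100b$. Otherwise apply Lemma-1 to the slit-free annulus $b<|W|<r$. By T1, both $P(2b)$ and $P(r/8)$ are at most $Ca(r')$.

With the sign $+$, the image of $|W|=2b$ encloses the image of $D(0,2b)$. The isoperimetric inequality gives $P(2b)\ge s$, and the first alternative holds. With the sign $-$, the image of $|W|=r/8$ encloses the image of the rest of the cylinder. Then $P(r/8)\ge a(r)$, and the second alternative holds. Multiplying (9) and (10) proves (8).

Now start at any $r_0\le\Phi/8$ and repeat (8) until no slit is left. The ratios of $a$ telescope. With $m=n+1$,

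$$r_0/h\le C^mR^{N(r_0)+1}/a(r_0). \tag{11}$$

It remains to choose $r_0$ so that

$$U/r_0\le CmR^{m-N(r_0)}a(r_0). \tag{12}$$

If $U<50m\Phi$, take $r_0=\Phi/8$. Otherwise remove $[-\Phi,\Phi]$ from $[\phi_0,\phi_1]$, and cut the rest at the abscissae of the slit ends. One of the resulting open intervals, $J$, has $|J|\ge U/(5m)\ge10\Phi$.

If a slit of height $h_1$ spans $J$, take $r_0=h_1/4$. Then $N(r_0)\le m-1$, and (6) gives $|J|/h_1\le Ca(r_0)^2\le CRa(r_0)$.

If no slit spans $J$, the cylinder over $J$ is free of slits. Take $r_0=\Phi/8$ and apply Lemma-1 in the variable $e^{2\pi W/\Phi}$. At distance $\Phi$ or more from the ends of $J$, the quantity $\Phi|f'(\phi)|$ is comparable to a fixed multiple of $e^{\pm2\pi\phi/\Phi}$. It also lies between $c$ and $Ca(r_0)$. Hence $|J|/\Phi\le Ca(r_0)$.

So (12) holds in every case. Multiplying it by (11) completes the proof. ∎

**Proposition-4:** For any number of obstacles, $U/h\le e^{CR}$.

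Proof: By (6), $U/\Phi\le CR^2$. Put $y_k=4^kh$, and let $K$ be the largest integer with $4y_K<\Phi/2$. It suffices to show that $K\le CR$.

For $1\le k\le K$, let $J_k$ be the interval about 0 that ends, on each side, at the first point where $\rho=4y_k$. Put $\lambda_k=|J_k|/y_k$. By (6), $\lambda_k\le CR^2$. Since $\rho$ is 1-Lipschitz, $J_k$ extends at least $3y_k$ beyond $J_{k-1}$ on each side.

Let $Q_k(u)$ be the rectangle obtained by thickening $J_k$ by $u$ in both coordinates. Put $A_k=\operatorname{area}f(Q_k(y_k))$. For $y_k<u<2y_k$, the vertical sides of $Q_k(u)$ miss the slits. The horizontal sides do so for all but finitely many $u$.

The image of $\partial Q_k(u)$ is then a Jordan curve that encloses the image of either the inside or the outside. Its squared length is at least $\min(A_k,A-A_{k+1})$. Applying the Cauchy-Schwarz inequality and integrating in $u$ gives

$$A_{k+1}-A_k\ge c\min(A_k,A-A_{k+1})/\lambda_k. \tag{13}$$

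The tube over $J_k\setminus J_{k-1}$ lies in $Q_{k+1}(y_{k+1})\setminus Q_{k-2}(y_{k-2})$. By (6),

$$A_{k+1}-A_{k-2}\ge c(\lambda_k-\lambda_{k-1}/4)\ge c. \tag{14}$$

In particular, $\min(A_k,A-A_k)\ge c$ for $4\le k\le K-3$. Divide these indices into blocks according to the side of $A/2$ on which $A_k$ lies, and the power of two $a$ with $a\le\min(A_k,A-A_k)<2a$. Within a block, $A_k$ varies by less than $a$. Discard two indices at each end of the block.

On what remains, (13) gives $\sum1/\lambda_k\le C$, and (14) gives $\lambda_k\le\lambda_{k-1}/4+Ca$. After the first $C\log R$ indices we therefore have $\lambda_k\le Ca$. Summing (14) over the later indices gives $\sum\lambda_k\le Ca$. By the Cauchy-Schwarz inequality there are at most $C\sqrt a$ of them.

Adding over the powers of two between $c$ and $R^2$ gives $K\le CR+C\log^2R\le CR$. ∎

Propositions 2, 3 and 4 prove part (a) of both theorems.

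## 6. Worst-Case Workspaces

### 6.1 A corrugated corridor turns lag into drift

Let $F_0(\zeta)=\zeta+\frac1{20}e^{i\zeta}$. A family of missions indexed by large $L$ is called *corrugated* if the following hold:

1- $\Phi=2$, $w$ is constant, $A\le CL^2$, $\phi_0=-L^2/2$ and $|\phi_1|\le CL$.

2- The box $\mathcal B=\{\phi_0\le\phi\le-L^{3/2},\ |\psi|<1\}$ is free of slits.

3- $|f'-F_0'|+|f''-F_0''|\to0$ uniformly on $\mathcal B$ as $L\to\infty$.

Constants in this subsection may depend on the family. Put $\varepsilon=\sigma(1)/K_2$. By (2), $q\le C$ on the run, and $q\asymp1$ on $\mathcal B$. Hence $G\asymp1/\varepsilon$.

**Proposition-5:** Let the robot be aligned, $L$ large and $\varepsilon\le c$.

(a) While the robot is in $\mathcal B$, $\psi$ grows by at least $c\varepsilon$ whenever $\phi$ grows by $2\pi$.

(b) If the robot stays in the tube, it ends the run at distance at least $c\varepsilon L^2|f'(\phi_1)|$ from $\gamma$.

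(c) If $\varepsilon L^2|f'(\phi_1)|\ge1$, then lowering $w$ to a smaller constant and adding one thin wall gives a mission in which the robot collides.

Proof: (a) In $\mathcal B$ we have $|f''/f'|\le C$ and $p\asymp\sigma(1)$. Also, $p$ is Lipschitz in $q$ with constant $C\sigma(1)$. By (4), $\Delta=O(\varepsilon)$, $\dot\phi\asymp\sigma(1)$ and $d\psi/d\phi=O(\varepsilon)$. Substituting $K_2\Delta=\dot\alpha-\dot\Delta$, the change of $\psi$ over one period is

$$-\frac1{K_2}\int p\,d\alpha+\frac1{K_2}\int p\,d\Delta+O(\varepsilon^3). \tag{15}$$

Integration by parts shows that the second term is $O(\varepsilon^2)$. In the first term, freeze $\psi$ and replace $f$ by $F_0$. The error is $\varepsilon\,(O(\varepsilon)+o(1))$.

Now $F_0'=e^{i\alpha}/q$ goes once counterclockwise around the circle with center 1 and radius $e^{-\psi}/20$. Each direction $\alpha$ that cuts this circle is met twice. It is increasing on the side far from the origin, where $q$ is smaller, and decreasing on the near side. Since $p_{\rm near}-p_{\rm far}\ge\sigma(q_{\rm far})(q_{\rm near}-q_{\rm far})$,

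$$-\oint p\,d\alpha=\int(p_{\rm near}-p_{\rm far})\,d\alpha\ge c\,\sigma(1).$$

(b) By (a) and (7), the final value of $\psi$ is at least $c\varepsilon L^2-C\varepsilon L^{3/2}$. For $W$ in the tube, the disc $D(W,|\psi|)$ misses the slits and the line $\psi=0$. By T1,

$$\operatorname{dist}(f(W),\gamma)\ge c|\psi||f'(\phi)|. \tag{16}$$

(c) If the robot reaches the side of the tube, (16) and (2) place it at distance at least $c$ from $\gamma$. Otherwise (b) does so. Lower $w$ below half of this constant.

Choose a moment, before the run ends, at which the distance exceeds $w$. Delete from $\Omega$ a short streamline arc through the robot's position, keeping it farther than $w$ from $\gamma$. This adds one horizontal slit, so the potential and the area are unchanged. The robot moves as before until it meets the new wall. ∎

### 6.2 No obstacles

**Proposition-6:** There is a corrugated family $\Omega_0$ with no obstacles, with $\rho\equiv1$ on the real axis and $|f'(\phi_1)|\ge cL$. The long sides of $\mathcal B$ correspond to the outer wall.

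Proof: Write $\zeta=x+iy$ and put $F(\zeta)=F_0(\zeta)+e^{\zeta/2}$. For $|y|<2$ we have $\operatorname{Re}F'>0$ and $|F'|\asymp1+e^{x/2}$. By T2, $F$ is univalent there. Let

$$\Omega_0=F\big(\{-L^2-1<x<2\log L+3,\ |y|<1\}\big),$$

with $X_S=F(-L^2)$ and $X_T=F(2\log L+2)$. This is a long corridor that opens into a room of size $L$. Its area is at most $CL^2$.

By the symmetry of the rectangle, the real segment between source and sink corresponds to a streamline $\gamma$. Its clearance is at least $c$ by T1. With $\Phi=2$, in the upper half of the rectangle $\psi$ has boundary value 0 on this segment and 1 elsewhere. It is odd in $y$.

Between source and sink, $\psi-y$ is therefore bounded and vanishes for $y=\pm1$. By T5, after a real shift of $W$,

$$W(F(\zeta))=\zeta+O\big(e^{-L^2-x}+e^{x-2\log L}\big)$$

at horizontal distance at least 1 from source and sink, and this estimate may be differentiated. The conditions on $\mathcal B$ follow.

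End the run at $F(2\log L)$. There $d\ge cL$, so (2) gives $|f'(\phi_1)|\ge cL$. ∎

If $CL^{-2}\le\varepsilon\le c$, Proposition-5(a) drives $\psi$ to 1 before the box ends, so the robot hits the wall. Taking $L=cR$ proves Theorem-1(b) for $n=0$.

### 6.3 One power of R for each obstacle

Each added obstacle is shaped like a bottle. The path enters through the neck, close to the wall, and the neighboring streamlines spread out inside.

**Proposition-7:** For large $L$ there is a univalent map $B(\xi)=\xi+O(1)$ on $|\xi|>1$ with $|B'|\ge1/16$. For any fixed $C_0$ it satisfies $|B'(\xi)|\ge cL$ when $|\xi-1|\le C_0/L$, with $c$ depending on $C_0$.

Proof: Put $\beta=L^{-1/2}$. In the upper half-plane define

$$H(\zeta)=\zeta+2i\beta\log\zeta+\beta^2/\zeta,\qquad H'(\zeta)=(1+i\beta/\zeta)^2.$$

For $\zeta=i\beta e^s$ with $|\operatorname{Im}s|<\pi/2$, we have $H=2i\beta(s+\sinh s)+\text{const}$. So $H$ is univalent by T2. Moreover,

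$$\max(1,\beta^2/|\zeta|^2)\le|H'|\le2+2\beta^2/(\operatorname{Im}\zeta)^2.$$

The map $\zeta=i/L+i(\xi-1)/(\xi+1)$ takes $|\xi|>1$ into $\operatorname{Im}\zeta>1/L$, and takes $\infty$ to $\zeta_*=i+i/L$. Put

$$B(\xi)=\frac{-2iH'(\zeta_*)}{H(\zeta)-H(\zeta_*)},\qquad\text{so that}\qquad B'(\xi)=\frac{H'(\zeta_*)H'(\zeta)(\zeta-\zeta_*)^2}{(H(\zeta)-H(\zeta_*))^2}.$$

The mean of $(\operatorname{Im}\zeta)^{-2}$ on the segment from $\zeta$ to $\zeta_*$ is $1/(\operatorname{Im}\zeta\operatorname{Im}\zeta_*)\le L$. Hence $|H(\zeta)-H(\zeta_*)|\le4|\zeta-\zeta_*|$, and $|B'|\ge|H'(\zeta)|/16$. Finally, $|\xi-1|\le C_0/L$ implies $|\zeta|\le(1+C_0)/L$. ∎

**Proposition-8:** For every $j\ge0$ there is a corrugated family $\Omega_j$ with $j$ obstacles such that

$$h=\rho(\phi_1)=L^{-j},\qquad|f'(\phi_1)|\ge cL^{j+1}. \tag{17}$$

Constants here and in the proof depend on $j$.

Proof: We use induction, with the additional hypothesis that $f$ differs from the map of $\Omega_0$ by $O(L)$. Proposition-6 is the case $j=0$.

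Given $\Omega_j$, equations (17) and (2), with T1, give $|f'|\asymp L/h$ on $D(\phi_1,h/2)$. Let $S$ be the horizontal segment with center $\phi_1-ih/L$ and half-length $h/100$. By T1 the arc $\Lambda=f(S)$ has diameter $\asymp L$ and is at distance at least $c$ from $\gamma$.

Let $\Theta$ map the complement of $\Lambda$ conformally onto $|\xi|>1$, with $\Theta(\infty)=\infty$ and $\Theta(f(\phi_1))>0$. The map

$$Y(\xi)=\phi_1-\frac{ih}L+\frac h{200}\Big(\xi+\frac1\xi\Big)$$

takes $|\xi|>1$ onto the complement of $S$. The composition $\chi=\Theta\circ f\circ Y$ is univalent for $1<|\xi|<10$ and preserves the unit circle. By reflection it is univalent for $1/10<|\xi|<10$. Since the image of the unit circle has length $2\pi$, T1 gives $|\chi'|\asymp1$ for $1\le|\xi|\le5$.

This has two consequences. First, $|\Theta'|=|\chi'|/|f'Y'|\ge c/L$ near $\Lambda$. The maximum principle for $1/\Theta'$ extends the bound to the whole complement. Second, $Y^{-1}(\phi_1)$ is within $200/L$ of the unit circle, so $1<\Theta(f(\phi_1))\le1+C/L$.

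The number $1/|\Theta'(\infty)|$ is the capacity of $\Lambda$, which is $\asymp L$. Define $M=(B\circ\Theta)/\Theta'(\infty)+\text{const}$, with the constant chosen so that $M(z)=z+O(1/z)$. Proposition-7 gives

$$|M'|\ge c\ \text{ everywhere},\qquad|M'(f(\phi_1))|\ge cL. \tag{18}$$

Put $\Omega_{j+1}=M(\Omega_j\setminus\Lambda)$, and carry the source, the sink and the path along by $M$. The new inverse potential is exactly $M\circ f$, with $S$ as one more slit. This proves (17) for $j+1$. By (18) and T1, the three mission conditions hold with a smaller constant $w$.

Apply T3 outside a disc of radius $CL$ about $f(\phi_1)$. There $|M'|\le2$, and the inside of the disc is mapped into a disc of radius $O(L)$ with the same center. Hence $M(z)-z=O(L)$ everywhere, and the new area is $O(L^2)$.

The set $f(\mathcal B)$ is at distance at least $cL^{3/2}$ from $f(\phi_1)$. So T3 and Cauchy's estimates give $|M'-1|+|M''|=O(1/L)$ on it, and the new family is corrugated. ∎

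**Proof of Theorem-1(b), $n\ge1$:** Take $\Omega_{n-1}$ with $L=c_nR$. By (17), Proposition-5(c) applies for $C_nL^{-n-2}\le\varepsilon\le c_n$. The added wall is the $n$-th obstacle. ∎

**Proof of Theorem-1(c):** Take $\Omega_n$ with $L=c_nR$. Here $U/h\le C_nL^{n+2}$. For $G\ge C_nR^{n+2}$, Proposition-2 keeps the robot in the tube. Proposition-5(b) gives $\delta_m\ge c_nL^{n+3}/G$. ∎

### 6.4 A labyrinth that needs exponential gain

**Proposition-9:** There is a corrugated family with $O(L)$ obstacles and $|f'(\phi_1)|\ge e^{cL}$.

Proof: *The workspace.* Let $k=\lfloor c_1L\rfloor$ for a small constant $c_1$. For $0\le j\le k$, put $r_j=L-8j$ and $z_j=-i^jr_j$. Ring $j$ is the circle $|z|=r_j$.

For $j<k$, link $j+1$ goes radially from $z_j$ to radius $r_j-4$, makes a counterclockwise quarter turn, and goes radially to $z_{j+1}$. Link $k+1$ is the segment from $z_k$ to 0. Take the open 1-neighborhood of the rings, the links and the negatives of the links. Add, as link 0, the corridor

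$$z_0+F_0\big(\{-L^2-1<x<0,\ |y|<1\}\big)$$

and its negative. The result $\Omega$ has $2k+2$ obstacles and area $O(L^2)$. Put $X_S=z_0+F_0(-L^2)$, $X_T=-X_S$ and $\Phi=2$.

*Bounds on the stream function.* Cut each corridor along its axis from the source or sink to the closed end. Then $\psi$ is single-valued. Normalize $W(0)=0$; by uniqueness in (1), $W$ is odd. Facing inward, $\psi$ has some value $h_j$ on the left wall of link $j$ and the value $-h_j$ on the right wall. Here $h_0=1$.

A neighborhood of an obstacle corresponds to a neighborhood of a slit. So $\psi$ has no extremum on an obstacle, and obstacles can be ignored in the maximum principle.

Let $\mu=\sup|\psi|$. In the coordinate of the first corridor, subtract the stream function of the same source in a half-infinite strip, which is bounded by 1. The difference is harmonic and vanishes on three sides. By T5 it is $O((\mu+1)e^{-L^2})$ on the cut. Since $\mu$ is approached on a cut or on the outer wall, $\mu\le2$ for large $L$.

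For $1\le j\le k$, let $\Omega^{(j)}$ be the part of $\Omega$ between the middle cross-sections of link $j$ and of its negative. Let $\Omega^{(0)}=\Omega$. Apply T5 in the coordinate $\log z$. On these cross-sections, $\psi$ differs by at most $\tau=e^{-c_2L}$ from the function linear in $\log|z|$ with wall values $\pm h_j$. The constant $c_2$ does not depend on the small constant $c_1$. Therefore

$$|\psi|\le2\mu_j\ \text{ on }\Omega^{(j)},\qquad\text{where }\mu_j=|h_j|+\tau. \tag{19}$$

*A recurrence for the fluxes.* Each half of ring $j$ carries the flux $h_j-h_{j+1}$ from $z_j$ to $-z_j$. Link $j+1$ carries the flux $2h_{j+1}$.

Along the center line of any of these channels, $\phi$ increases by $\frac12(\text{length})(\text{flux})+O(\mu_j)$. On the uniform portions this follows from T5 and the Cauchy-Riemann equations. Near bends and junctions, (19) gives $|\nabla\phi|\le C\mu_j$ on the center line. With $u_j=-\phi(z_j)$, we obtain

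$$u_j=\tfrac\pi4r_j(h_j-h_{j+1})+O(\mu_j)\qquad(j\le k),$$

$$u_j-u_{j+1}=\tfrac\pi2r_jh_{j+1}+O(\mu_j)\quad(j<k),\qquad u_k=r_kh_{k+1}+O(\mu_k).$$

By (19), $\mu_{j+1}\le3\mu_j$. Eliminating the $u_j$ gives

$$h_j=4h_{j+1}-h_{j+2}+O(\mu_j/L)\quad(j<k),\qquad h_k=\Big(1+\frac4\pi\Big)h_{k+1}+O(\mu_k/L). \tag{20}$$

For large $L$, each error is at most $(|h_j|+\tau)/100$. Backward induction gives $1=h_0\le6^{k+1}(|h_{k+1}|+\tau)$. Choose $c_1$ so that $6^{-k-1}\ge2\tau$. Then $|h_{k+1}|\ge\tau$, and a second backward induction in (20) gives

$$2\le h_j/h_{j+1}\le5\qquad(0\le j\le k). \tag{21}$$

Thus every $h_j$ lies in $(0,1]$, and $h_{k+1}\le2^{-k-1}$. The line $\psi=0$ misses all slits and defines a streamline $\gamma$ through the origin.

*Clearance.* By (19) and (21), $|\psi|\le Ch_j$ within a fixed distance of any wall with value $\pm h_j$. Near the foot of a cut, use a continuous branch of $\psi$. By T4, $\psi$ differs from its wall value by at most $Ch_j\sqrt{\operatorname{dist}(z,\Gamma)}$ near that wall. On $\gamma$ the difference is at least $h_j$. So $\gamma$ has clearance at least $c$.

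*The run.* Since $|\psi|\le2$, T5 applies in the first corridor as in Proposition-6. After a real shift of $W$, it gives the conditions on $\mathcal B$. End the run at the origin, so that $\phi_1=u_0+O(1)=O(L)$.

On $D(0,1)$, (19) and (21) give $|\psi|\le Ch_{k+1}$. Hence $q\le Ch_{k+1}$ at the origin, and $|f'(\phi_1)|\ge c\,2^k$. ∎

**Proof of Theorem-2(b):** Take this family with $L=cR$. Proposition-5(c) applies for $e^{-cL}\le\varepsilon\le c$. ∎

## 7. Conclusions

This paper shows that the synchronizing controller of [1] does pass the safety of a planar Neumann HPF path on to a kinematic robot, at a gain that depends on the whole workspace. In the worst case that gain has order $(\sqrt A/w)^{n+2}$ for a fixed number $n$ of obstacles, thin walls included. It is $\exp(\Theta(\sqrt A/w))$ when the number is unrestricted. An aligned start, a saturated speed or a constant speed does not improve these orders.

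The collisions depend on the Neumann condition. By (4), $V$ never increases along the motion, so a potential that is maximal on all walls is safe at any gain. They also depend on the absence of feedforward, since adding $\dot\alpha$ to the turning rate keeps an aligned robot exactly on its path. The magnification in Propositions 8 and 9, however, belongs to the field. It acts on any small sideways error made in the corridor. The dynamic controller of [1] and three-dimensional workspaces are not treated here.
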